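# The Simulation Cost of Empirical Mechanism Design: A Square-Root Law for Symmetric Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many simulations it takes to analyze or design a symmetric game with $m$ players, $k$ strategies, and arbitrary bounded payoffs. Let $T$ be the number of distinct pure profiles. For every $\delta>0$ there is an $\epsilon>0$ such that finding an $\epsilon$-Nash equilibrium costs between $T^{1/2-\delta}$ and $T^{1/2+\delta}$ simulations in the worst case, whenever $k$ and $m/k$ are large enough. For fixed $k\ge3$, small $\epsilon$ and large $m$, the cost with a noisy simulator is $m^{(k-2)/2}/\epsilon^2$, up to logarithmic factors.

Design can be cheaper than analysis. Suppose payoffs are affine in $q$ mechanism parameters whose extreme settings steer best responses. Finding a setting at which some approximate equilibrium meets $q$ aggregate targets costs only $m^{(k-2-q)/2}/\epsilon^2$ for fixed $k\ge q+3$, again tight up to logarithms. The same powers of $m$ hold for anonymous games, and for games with a $d$-dimensional aggregator when $d$ replaces $k-1$. Guarding against every equilibrium, by contrast, requires essentially the whole payoff table.

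**Categories and Subject Descriptors:** I.6 [Computing Methodologies]: Simulation and Modeling; J.4 [Computer Applications]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Empirical Mechanism Design, Query Complexity, Symmetric Games

## 1. MOTIVATION

In 2004 the organizers of a supply-chain trading competition raised storage costs to discourage early procurement, and procurement stayed high. Vorobeychik, Kiekintveld, and Wellman [22] asked whether any storage cost would have worked. Their game was symmetric, with six players and six sampled strategies, and so had 462 distinct profiles. Estimating it at five parameter settings would have taken 23,100 simulations. More than six months of computing produced 2,670. They estimated equilibria at each setting from partial data, stopped searching by judgment, and interpolated.

Their study raises two questions. How much of the payoff table must a designer simulate to obtain a guarantee? And is solving the game at each setting the right way to choose a setting?

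We answer both for games with many players, assuming no smoothness or monotonicity of payoffs in the strategy profile. Finding an equilibrium takes roughly the square root of the table size. For fixed $k\ge3$, small $\epsilon$ and large $m$, we obtain the exact exponents in Table 1.

| Task | Simulations |
|---|---|
| Bound the set of all equilibria | $m^{k-1}/\epsilon^2$ |
| Bound the set of symmetric equilibria | $m^{(k-1)/2}/\epsilon^2$ |
| Find one equilibrium, or only its outcome | $m^{(k-2)/2}/\epsilon^2$ |
| Meet $q\le k-3$ targets in some equilibrium | $m^{(k-2-q)/2}/\epsilon^2$ |

**Table 1:** Worst-case cost for symmetric games with a noisy simulator, up to logarithmic factors and constants depending on $k$ and the targets. Payoffs are affine in the parameters. The last row assumes $q$ effective instruments (Definition 3).

The last two rows answer the second question. A designer can find a setting that yields a desired procurement level with about $\sqrt m$ times fewer simulations than it takes to predict procurement at one given setting.

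The square root arises because independent mixing spreads each strategy count over about $\sqrt m$ values, so nearby mixtures can share simulations. The gain from design arises because a target tells us in advance which slice of profile space to search.

## 2. PRELIMINARIES

There are $m$ players with a common strategy set $A=\{1,\dots,k\}$, where $2\le k\le m$. Payoffs lie in $[0,1]$. Let $\mathbb S$ be the simplex of mixtures over $A$. A profile $s\in\mathbb S^m$ is an *$\epsilon$-equilibrium* if no player gains more than $\epsilon$ by deviating. It is *symmetric* if all players use the same mixture.

A *count vector* records how many players use each strategy. The number of count vectors for $m$ players is $T=\binom{m+k-1}{k-1}$, and

$$(m/k)^{k-1}\le T\le(4em/k)^{k-1}.\tag{1}$$

**DEFINITION 1.** *Let $\psi:A\to\mathbb Z^d$ have values that affinely span $\mathbb R^d$. A game is* $\psi$-aggregative *if*
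$$u_i(a)=f_i\Big(a_i,\sum_{j\ne i}\psi(a_j)\Big)$$
*for some functions $f_i$. It is* symmetric *if all the $f_i$ are equal.*

The $f_i$ are arbitrary. When $d=k-1$, the sum determines the opponents' count vector, so this case comprises all anonymous games and, with equal $f_i$, all symmetric games. We take $d=k-1$ unless $\psi$ is mentioned.

## 3. THE MODEL

The designer chooses $\theta\in\Theta=[-1,1]^q$, where $0\le q\le d$, and this induces a game $\Gamma_\theta$. Payoffs are affine in $\theta$ with unknown coefficients. A storage charge has this form when strategies are held fixed: profit falls by the rate times an unknown inventory.

A *simulation* takes a setting and a pure profile, and returns a fresh random vector in $[0,1]^m$ whose mean is the payoff vector. The noise may be correlated across players.

The designer cares about $\phi(a)=L\psi(a)\in\mathbb R^q$, where $L$ is a known matrix of rank $q$. The *outcome* of a profile is $\phi(s)=\frac1m\sum_iE_s[\phi(a_i)]$. The *target* $\alpha$ lies in the interior of the convex hull of $\phi(A)$. Let $\mathcal N_\epsilon(\theta)$ be the set of $\epsilon$-equilibria of $\Gamma_\theta$.

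**DEFINITION 2.** *Each of the following tasks must succeed with probability at least $0.9$.*

- Solution: *output a member of $\mathcal N_\epsilon(0)$.*
- Prediction: *output a number within a fixed tolerance of $\phi_1(s)$ for some $s\in\mathcal N_\epsilon(0)$.*
- Calibration: *output $\theta$ such that $|\phi(s)-\alpha|\le\epsilon$ for some $s\in\mathcal N_\epsilon(\theta)$.*
- Certification: *output sets with $\mathcal N_0(\theta)\subseteq\hat{\mathcal N}(\theta)\subseteq\mathcal N_\epsilon(\theta)$ for all $\theta$. In* symmetric certification, *all three sets are restricted to symmetric profiles.*

Certification serves the pessimistic designer of [22], since worst-case welfare over $\hat{\mathcal N}(\theta)$ lies between the worst cases over approximate and exact equilibria. Calibration concerns only some equilibrium. It also serves the pessimist when all $\epsilon$-equilibria of each game have nearly the same outcome.

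Calibration needs a condition that makes the target attainable. For $\theta$ on the boundary of $\Theta$, let
$$A(\theta)=\{a:\theta\cdot(\phi(a)-\alpha)\le0\},$$
and let $A(\theta)=A$ otherwise. This set is never empty.

**DEFINITION 3.** *The instruments are* effective *if, for every $\theta$, every player has a best response in $A(\theta)$ to every mixed profile of the others.*

For one parameter, this says that procuring at most $\alpha$ is optimal at the highest charge, and procuring at least $\alpha$ is optimal at the lowest. The condition holds for any game with an added tax proportional to $\theta\cdot\phi(a_i)$, if the range of rates is large relative to the other payoffs.

Hidden constants are absolute in Lemma 1(a,c) and Theorems 4 and 6. In Theorem 11 they depend only on $\delta$, and in Lemmas 7 and 8 only on the fixed data named there. Elsewhere they may depend on $(k,\psi,L,\alpha)$.

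## 4. EMPIRICAL DESIGN METHODS

We divide the space of mixtures into cells, estimate payoffs on a cell from one batch of simulations, and search so as to visit few cells. Proofs appear in the Appendix.

### 4.1 Payoff Estimation

In a symmetric game, let $G(a,\sigma,\theta)$ be the expected payoff to $a$ when all opponents play $\sigma$. Cut each axis of $\mathbb R^k$ into half-open intervals at the points $j^2/m$, $0\le j\le\lceil\sqrt m\rceil$. A *cell* is a product of these intervals.

**LEMMA 1.**

*(a) The simplex meets at most $2^{O(k)}\sqrt T$ cells.*

*(b) The points within $1/m$ of a $j$-dimensional affine subspace meet $O(m^{j/2})$ cells.*

*(c) Each cell has a batch of $2^{O(k)}\epsilon^{-2}\log(2/\delta)$ randomized simulations with the following property. For any fixed mixture $\sigma$ in the cell, with probability at least $1-\delta$, the batch estimates $G(a,\sigma,\theta)$ within $\epsilon$ for all $a$ and $\theta$.*

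Players with different payoffs need not share a mixture. Following [7, 11], we make them *tremble*: each plays an intended strategy with probability $1-\epsilon$, and a uniformly random one otherwise. Round $(m-1)\sigma$ to a count vector $\mathbf n(\sigma)$, changing each entry by less than 1. Let $G_i(a,\sigma,\theta)$ be player $i$'s payoff to $a$ against trembling opponents whose intentions have these counts. Write $\Psi\sigma=\sum_a\sigma_a\psi(a)$.

**LEMMA 2.** *Let the games be $\psi$-aggregative, and let $m\ge C\epsilon^{-3}$ for a large enough constant $C$. Each cube of side $m^{-1/2}$ in $\mathbb R^d$ has a batch of $O(\epsilon^{-3-d/2}\log(m/\delta))$ simulations with the following property. For any fixed $\sigma$ with $\Psi\sigma$ in the cube, with probability at least $1-\delta$, the batch estimates $G_i(a,\sigma,\theta)$ within $\epsilon$ for all $i$, $a$ and $\theta$.*

### 4.2 Search in Profile Space

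We use fixed-point bisection [4, 15], arranged to cut only the coordinates that are expensive to explore.

**LEMMA 3.** *Let $F$ map a box in $\mathbb R^p$ with sides at most 4 into itself. Suppose $F$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge2$, and let $0<\delta\le1$. Designate the last $r\ge1$ coordinates. A point with $\|F(w)-w\|_\infty\le\delta$ can be found using $(\Lambda/\delta)^{O(p)}$ evaluations. All of them lie on $O(r\log(\Lambda/\delta))$ hyperplanes, each fixing one designated coordinate.*

### 4.3 Results

Running every batch bounds the equilibria for the whole continuum of settings.

**THEOREM 4.** *For symmetric games, symmetric certification and solution can be done with $2^{O(k)}\sqrt T\,\epsilon^{-2}\log(m/\epsilon)$ nonadaptive simulations.*

To calibrate, we search jointly over settings and over mixtures whose outcome is already $\alpha$. Varying the setting needs no new batches, so only $d-q$ coordinates are expensive. Bisection saves one more.

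**THEOREM 5.** *Suppose the instruments are effective, and let $\kappa=\max(d-q-1,0)/2$. Calibration, together with a witnessing profile, can be done with the following number of simulations.*

*(a) For symmetric games with $d=k-1$: $O(m^\kappa\epsilon^{-2}\log^2(m/\epsilon))$.*

*(b) For $\psi$-aggregative games with $m\ge C\epsilon^{-3}$: $O(m^\kappa\epsilon^{-3-d/2}\log^2(m/\epsilon))$.*

*For fixed $k$, the number of arithmetic operations is polynomial in $m/\epsilon$. With $q=0$, the same bounds apply to solution and need no assumption on instruments.*

In particular, if payoffs depend on the others only through total procurement, the cost is polylogarithmic in $m$, however irregular that dependence is.

## 5. OPTIMALITY RESULTS

Our lower bounds use the *Bernoulli simulator*. It draws one independent $0/1$ payoff for each strategy in use and gives it to all players of that strategy.

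**THEOREM 6.** *Let $\epsilon\le1/16$ and $m\ge Ck$, for a large enough absolute constant $C$. In symmetric games, even at a single setting, symmetric certification requires $2^{-O(k)}\sqrt T/\epsilon^2$ simulations. Certification requires $\Omega(T/(k\epsilon)^2)$.*

The other tasks have guaranteed solutions, so a hard instance must hide all of them. We hide the sink of a flow.

Consider a grid of $n^r$ *blocks*, one corner of which is the *entry*. A *flow* assigns an integer, antisymmetrically, to each ordered pair of blocks sharing a face. The entry is *balanced* if its net outflow is 1, and any other block is balanced if its net outflow is 0.

**LEMMA 7.** *Fix $r\ge2$, let $n$ be large, and let $H=\lceil C_r\log n\rceil$ for a large enough $C_r$. Assign to each flow bounded by $H$ a symmetric family with payoffs in $[1/4,3/4]$. Suppose each payoff entry depends on the flow only through the faces of one block, and varies by at most $\Delta$ as the flow varies.*

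*Suppose an algorithm, whenever exactly one block is unbalanced, finds that block's first coordinate within $n/20$ with probability at least $0.9$. Then it uses $\Omega(n^{r-1}/(k^2H\Delta^2))$ Bernoulli simulations. With a noiseless simulator it uses $\Omega(n^{r-1}/(kH))$.*

The next lemma turns flows into incentives. Let $Q$ be $[0,nH]^r$ or $[0,1]\times[0,nH]^r$, and let $p$ be its dimension. Divide its $r$ long directions into $n$ parts each to obtain the blocks. Choose an outer face of the unit cube at the entry corner as the *entry face*.

**LEMMA 8.** *Fix $r\ge2$, a unit vector $\mathbf e\in\mathbb R^p$, and a Lipschitz map $g$ from the entry face to the unit sphere that equals $\mathbf e$ on the boundary of that face and has degree $\pm1$. Each flow bounded by $H$ can be assigned an $O(1)$-Lipschitz field $v:Q\to\mathbb R^p$ with $|v|\le1$ such that:*

1. *$v=g$ on the entry face, and $v=\mathbf e$ on the rest of $\partial Q$;*
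2. *$|v|=1$ on every balanced block;*
3. *on each block, $v$ depends only on the flow through its faces.*

**THEOREM 9.** *Fix $(k,\psi,L,\alpha)$. For small enough $\epsilon$ and large enough $m$, each task below requires*
$$\Omega\big(m^{(r-1)/2}\,\epsilon^{-2}/\log^rm\big)$$
*simulations, even on symmetric $\psi$-aggregative families with effective instruments.*

*(a) Solution, with $r=d\ge2$. If $q\ge1$, the same holds for prediction with a small enough constant tolerance.*

*(b) Calibration, with $q\ge1$ and $r=d-q\ge2$.*

*For a noiseless simulator, the bounds hold without the factor $\epsilon^{-2}$.*

These bounds allow the algorithm to use asymmetric equilibria. Combining them with Theorem 5 separates design from analysis.

**COROLLARY 10.** *Fix $k\ge3$, and let $\epsilon$ and the prediction tolerance be small. For symmetric families with one effective instrument, calibration takes $\tilde O(m^{(k-3)/2}/\epsilon^2)$ simulations, while prediction requires $\tilde\Omega(m^{(k-2)/2}/\epsilon^2)$.*

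In Theorem 9 the admissible $\epsilon$ depends on $k$. Our last result removes that dependence.

**THEOREM 11 (Square-root law).** *For every $\delta>0$ there are $\epsilon>0$ and $C$ such that the following holds whenever $k\ge C$ and $m\ge Ck$. An $\epsilon$-equilibrium of a symmetric game can be found with $T^{1/2+\delta}$ noisy simulations. Finding one requires $T^{1/2-\delta}$ simulations, even without noise.*

## 6. RELATED WORK

The study [22] proves consistency when every profile is sampled and equilibria are unique. Later finite-sample guarantees [1, 8, 21] also sample every profile. Player reduction [24] and learned payoff models [10, 20] use far fewer simulations by relying on regularity of payoffs. See [23] for a survey.

Exponential query lower bounds are known for general many-player games [2, 18]. For anonymous games, most work concerns computation from a given table [7, 9, 16]. Kearns and Mansour [14] treat aggregative games with smooth payoffs. The closest work is that of Goldberg and Turchetta [11], who study payoff queries in anonymous games, chiefly with two strategies. We know of no earlier matching bounds in $m$ for approximate equilibria with three or more strategies.

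Using tolls to support a target is a classical idea. Bhaskar et al. [3] do so in routing games, given an oracle that returns equilibria. Our designer observes only payoffs.

Several ingredients come from the study of fixed points. The surface-area cost of Brouwer search is due to Chen and Deng [4] and, for randomized algorithms, Chen and Teng [6]. Encoding paths as vector fields originates with Hirsch, Papadimitriou, and Vavasis [13]. Lemma 7 adapts the two-path comparison of Göös and Rubinstein [12]. Theorem 11 draws on the folding of Chen, Deng, and Teng [5] and on Rubinstein's use of codes [18]. There we need a folding of nearly full rate that survives the sampling noise of the population.

## 7. CONCLUSION

A designer of a large symmetric game needs only about the square root of its payoff table, unless every asymmetric equilibrium must be accounted for. With effective instruments and an aggregate target, each instrument saves a further factor of $\sqrt m$, until the cost is polylogarithmic.

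The bounds are asymptotic and promise no saving for a six-player game. We have not determined the optimal dependence on $\epsilon$ for heterogeneous players, or the exponent when $k$ is comparable to $m$.

## APPENDIX

## A. PROOFS

We use the median-of-means estimator. If a variable has second moment at most $V\ge1$, then $O(V\epsilon^{-2}\log(2/\delta))$ samples estimate its mean within $\epsilon$ with probability at least $1-\delta$.

An affine function on $\Theta$ is determined within $\epsilon$ by its values at $0$ and the $q$ coordinate vectors, each within $\epsilon/(2q+1)$. It therefore suffices to prove the estimation lemmas for one setting and one strategy.

### A.1 Proof of Lemma 1

(a) The cell of $\sigma$ has indices $j_a=\lfloor\sqrt{m\sigma_a}\rfloor$, whose sum is at most $\sqrt{km}$. Choose a largest coordinate $b$. The other indices have at most
$$\binom{\lfloor\sqrt{km}\rfloor+k-1}{k-1}\le2^{O(k)}(m/k)^{(k-1)/2}$$
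possible values. They confine $m\sigma_b$ to an interval of length at most $\sum_a(2j_a+1)\le3\sqrt{km}$. Since $m\sigma_b\ge m/k$, this leaves $O(k)$ values for $j_b$. Now apply (1).

(b) The cell boundaries are $O(\sqrt m)$ hyperplanes. They divide a $j$-dimensional affine subspace into $O(m^{j/2})$ faces. Every interval has length at least $1/m$, so passing to the neighborhood multiplies the count by at most $3^k$.

(c) Fix a mixture $\tilde\sigma$ in the cell and put $\tau_a=(m\tilde\sigma_a+1)/(m+k)$. Then $\tau_a\ge(j_a^2+1)/(2m)$ and $\tau_a\ge\tilde\sigma_a/2$. Any mixture $\sigma$ in the cell satisfies
$$|\sigma_a-\tau_a|\le(2j_a+2)/m+k\tilde\sigma_a/m.$$
Hence
$$\sum_a\frac{(\sigma_a-\tau_a)^2}{\tau_a}\le\frac{32k}m+\frac{4k^2}{m^2}\le\frac{36k}m.$$

Simulate $a$ against opponents drawn independently from $\tau$, and weight its payoff by $\prod_j\sigma_{a_j}/\tau_{a_j}$. The result has mean $G(a,\sigma,\theta)$ and second moment at most $(1+36k/m)^{m-1}\le e^{36k}$. The simulations do not depend on $\sigma$. □

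### A.2 Proof of Lemma 2

Let $S$ be the sum of $\psi$ over the trembling opponents. Its coordinates have variance $O(\epsilon m)$. As $\Psi\sigma$ ranges over the cube, $ES$ stays in a ball of radius $O(\sqrt m)$. Enlarge this ball by a large constant factor.

Let $W$ be the set of points $x$ in the ball that arise from some opponents' count vector $\mathbf n^x$ with all entries at least $\epsilon m/(2k)$. Then $|W|=O(m^{d/2})$. Apply Chebyshev's inequality to $S$ and to the number of trembles landing on each strategy. This gives $\Pr(S\notin W)\le\epsilon/2$.

A sum of $B$ independent copies of a $\mathbb Z^d$-valued vector whose support affinely spans $\mathbb R^d$ takes each value with probability $O(B^{-d/2})$ [19, §7]. At least $\epsilon(m-1)/2$ opponents tremble, except with probability $e^{-\Omega(\epsilon m)}$. Thus
$$\max_x\Pr(S=x)=O((\epsilon m)^{-d/2}).$$

Draw $x$ uniformly from $W$, add one copy of $a$ to $\mathbf n^x$, and assign these $m$ strategies to the players uniformly at random. Player $i$ receives $a$ with probability $p_x=(\mathbf n^x_a+1)/m\ge\epsilon/(2k)$. If $U_i$ is that player's simulated payoff, then
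$$|W|\,\Pr(S=x)\,\mathbf 1\{a_i=a\}\,U_i/p_x$$
has mean $E[f_i(a,S,\theta)\mathbf 1\{S\in W\}]$ and second moment $O(\epsilon^{-1-d/2})$. This mean is affine in $\theta$ and always within $\epsilon/2$ of $G_i$. Estimate it within $\epsilon/2$ and take a union bound over players. □

### A.3 Proof of Lemma 3

Take a grid of mesh $\Theta(\delta/\Lambda)$, at most $\delta/(\Lambda+1)$, with its standard triangulation. Label a vertex $w$ by the least $i$ such that $F_i(w)<w_i$ or $w_i$ is at its upper bound. Use label $p+1$ if there is no such $i$.

A vertex labeled $i\le p$ has $F_i(w)\le w_i$. A vertex labeled $p+1$ has $F_i(w)\ge w_i$ for every $i$. So in a simplex carrying all labels, the vertex labeled $p+1$ is a point of the required kind.

Call a $(p-1)$-simplex with labels $1,\dots,p$ a *door*. A fully labeled simplex has one door, and any other simplex has zero or two. In any sub-box, the number of fully labeled simplices therefore has the parity of the number of boundary doors.

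Label $i$ is absent from lower facet $i$, and labels above $i$ are absent from upper facet $i$. So doors on the outer boundary lie only on upper facet $p$. There they are the fully labeled simplices of the same kind of labeling in dimension $p-1$. By induction their number is odd.

Repeatedly halve a designated coordinate, keeping a half with an odd number of boundary doors. Counting these doors requires only the facets that fix designated coordinates. When each designated side is one grid step long, all remaining vertices lie on such facets, and we search them exhaustively. □

### A.4 Proof of Theorem 4

Choose a net of $\mathbb S$ with $\ell_1$ mesh $\epsilon/(8m)$ and $O(m/\epsilon)^k$ points. Run the batch of every cell meeting $\mathbb S$, with accuracy $\epsilon/8$ and a union bound over the net.

Coupling the opponents shows that $G$ is $m$-Lipschitz in $\ell_1$. Using the nearest net point thus gives an estimate $\hat G$ within $\epsilon/4$ everywhere. Put
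$$\hat{\mathcal N}(\theta)=\Big\{\sigma:\max_a\hat G(a,\sigma,\theta)-\sum_a\sigma_a\hat G(a,\sigma,\theta)\le\epsilon/2\Big\}.$$
Estimated regret is within $\epsilon/2$ of true regret, which gives both inclusions. A finite symmetric game has a symmetric equilibrium, so $\hat{\mathcal N}(0)$ is nonempty, and any member is a solution. □

### A.5 Proof of Theorem 5

We obtain accuracy $O(\epsilon)$, which suffices after rescaling $\epsilon$.

**The search space.** Put $r=d-q$ and $\Phi=L\Psi$. Fix $\sigma^\circ\in\mathbb S$ with $\Phi\sigma^\circ=\alpha$. Let
$$V=\Big\{x\in\mathbb R^k:\sum_ax_a=0,\ \Phi x=0\Big\}.$$
The subspace $V\cap\ker\Psi$ has codimension $r$ in $V$. Choose orthonormal coordinates $(y,z)$ on $V$, with $y$ along this subspace and $z\in\mathbb R^r$. In case (a), $y$ is absent.

For $w=(\theta,y,z)$ in $\Theta\times[-2,2]^{k-1-q}$, write $\sigma(w)=\sigma^\circ+(y,z)$. Lay a grid of mesh $\eta$ on this box, where $1/\eta$ is an integer and $\eta$ is a small constant times $(\epsilon/m)^2$. A grid vertex $w$ is *active* if $\sigma(w)$ is within $\sqrt\eta$ of $\mathbb S$. In that case let $\sigma'(w)$ be the nearest mixture.

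Use the cells of Lemma 1 in case (a), and a tiling by the cubes of Lemma 2 in case (b). Imagine all batches drawn in advance, though we run each only when it is needed. There are polynomially many vertices. So with confidence factors $O(\log(m/\epsilon))$, all estimates at all active vertices are accurate with probability at least $0.9$. Assume that they are.

**The map.** At an active vertex, let $a_i(w)$ maximize player $i$'s estimated payoff at $(\sigma'(w),\theta)$ over $A(\theta)$. By effectiveness, it is a $2\epsilon$-best response among all strategies. At other vertices choose any member of $A(\theta)$. In case (a), all players make the same choice.

Regard these choices as points of $\mathbb S$, and interpolate multilinearly to get functions $\beta_i(w)$. Let $\beta$ be their average and $\xi(w)=\Phi\beta(w)-\alpha$. Define
$$F(w)=\big(\Pi_\Theta(\theta+\xi(w)),\ \Pi_V(\beta(w)-\sigma^\circ)\big),$$
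where $\Pi$ denotes Euclidean projection. This is an $O(1/\eta)$-Lipschitz map of the box into itself. Apply Lemma 3, with $z$ designated, to find $w$ with $\|F(w)-w\|_\infty\le\eta^2$. If $r=0$, search exhaustively.

**The cost.** Evaluating $F$ on a hyperplane $z_j=\text{const}$ uses grid vertices on at most two such hyperplanes. On each of them, $\sigma(w)$ in case (a), or $\Psi\sigma(w)$ in case (b), stays in a bounded part of an $(r-1)$-dimensional affine subspace. Since $\sqrt\eta\le1/m$, each hyperplane needs $O(m^{(r-1)/2})$ batches. There are $O(\log(m/\epsilon))$ hyperplanes. If $r=0$, only $O(1)$ batches are needed in all. This gives the stated bounds.

**Claim:** $|\xi(w)|=O(\eta)$ and $|\beta(w)-\sigma(w)|=O(\eta)$.

For each $j$, either $|\xi_j|\le\eta^2$, or $|\theta_j|\ge1-\eta^2$ and $\xi_j$ has the sign of $\theta_j$. If the second case never occurs, the first bound is immediate. Otherwise note that
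$$\theta\cdot\xi\ge\|\xi\|_1-O(\eta^2).$$
Vertices $w'$ with $\theta'\in\partial\Theta$ then carry interpolation weight at least $1-\eta$, and each satisfies $\theta'\cdot\xi(w')\le0$. Hence $\theta\cdot\xi\le O(\eta)$, proving the first bound.

It follows that $\beta-\sigma^\circ$ is within $O(\eta)$ of $V$. Its projection on $V$ is within $O(\eta^2)$ of $(y,z)$, which proves the claim.

By the claim, every vertex $w'$ of the grid cube around $w$ is active, and $|\sigma'(w')-\beta(w)|=O(\eta)$.

**Case (a).** Output $\theta$ and the symmetric profile $\beta(w)$. Each strategy in its support was a $2\epsilon$-best response at some $w'$. Moving from $(\sigma'(w'),\theta')$ to $(\beta(w),\theta)$ changes payoffs by $O(m\eta)$. So regret is $O(\epsilon)$, and the outcome misses $\alpha$ by $O(\eta)$.

**Case (b).** The $\beta_i(w)$ form a fractional assignment of players to strategies. By integrality of network flows, we can choose intentions $a_i^*\in\operatorname{supp}\beta_i(w)$ whose counts are within 1 of $m\beta(w)$. Output $\theta$ and the corresponding trembling profile. Its outcome is within $O(\epsilon)$ of $\alpha$.

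The intentions of any player's opponents differ from $\mathbf n(\sigma'(w'))$ by $O(1)$ changes. To bound the effect of one change, condition on which $B$ of the other $m-2$ opponents tremble. Let $P$ be the law of the counts of $B+1$ uniform draws. The counts of $B$ uniform draws plus one copy of $a$ have density $k\mathbf n_a/(B+1)$ with respect to $P$. Replacing $a$ by $b$ therefore changes the law, in total variation, by
$$\frac{k}{2(B+1)}E_P|\mathbf n_a-\mathbf n_b|\le\sqrt{\frac k{2(B+1)}}.$$

Since $E[1/(B+1)]\le1/(\epsilon(m-1))$, the total effect is $O((\epsilon m)^{-1/2})=O(\epsilon)$. So $a_i^*$ is an $O(\epsilon)$-best response, and trembling costs at most $\epsilon$ more. □

### A.6 Proof of Theorem 6

We first record a comparison that is also used in A.7.

**Claim:** Let $\Gamma$ be a symmetric family and $\Gamma'$ a random one. Suppose their payoffs lie in $[1/4,3/4]$ and differ by at most $\Delta$. Suppose each fixed simulation request involves a differing payoff with probability at most $p$. For an algorithm making at most $K$ requests, the expected total variation distance between its outputs on $\Gamma$ and $\Gamma'$ is at most $\sqrt{3kKp\Delta^2}$. Without noise it is at most $Kp$.

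In a run on $\Gamma$, the expected number of affected requests is at most $Kp$. This proves the noiseless bound. With noise, each affected request contributes Kullback–Leibler divergence at most $6k\Delta^2$. The chain rule, Pinsker's inequality and Jensen's inequality give the claim.

Now let strategy 1 always pay $1/2+4\epsilon$ in $\Gamma$, and let all others pay $1/2$. Every $\epsilon$-equilibrium puts average weight at least $3/4$ on strategy 1.

Obtain $\Gamma'$ by lowering strategy 1's payoff to $1/2-4\epsilon$ on a set $U$ of opponents' count vectors. We choose $U$ so that $\Gamma'$ has an exact equilibrium with average weight at most $1/2$ on strategy 1. Certification must then distinguish the games, so the claim gives $K=\Omega(1/(kp\epsilon^2))$.

**Symmetric equilibria.** Choose an opponents' count vector $\mathbf c$ uniformly among those with $\mathbf c_1\le(m-1)/4$. There are at least $T/8$ choices. Let $U$ be the $\ell_1$ ball of radius $4\sqrt{km}$ about $\mathbf c$.

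Under the mixture $\mathbf c/(m-1)$, the counts have expected distance at most $\sqrt{km}$ from $\mathbf c$, so $\Pr(U)\ge3/4$. For $m\ge Ck$, every member of $U$ has first entry below $(m-1)/2$. Hence $\Pr(U)\le1/2$ under a mixture with $\sigma_1=1/2$. Some mixture between these two has $\Pr(U)=1/2$, and it is a symmetric equilibrium.

A given count vector lies in $U$ for at most
$$2^k\binom{\lfloor4\sqrt{km}\rfloor+k-1}{k-1}\le2^{O(k)}\sqrt T$$
choices of $\mathbf c$. So we may take $p=2^{O(k)}/\sqrt T$.

**All equilibria.** Choose an $m$-player count vector $\mathbf c$ uniformly among those with $\mathbf c_1\le m/2$. There are at least $T/2$ choices. Let $U$ consist of the vectors obtained from $\mathbf c$ by removing one player who does not use strategy 1. Then $\mathbf c$ is a pure equilibrium of $\Gamma'$, and we may take $p=2k/T$. □

### A.7 Proof of Lemma 7

The *route* from one block to another corrects the coordinates in order, by unit steps. Put $\ell=n^{r-1}$. Let $X_0$ be the entry, let $X_1,\dots,X_{2\ell}$ be independent uniform blocks, and let $J$ be uniform on $\{1,\dots,\ell\}$. Define three collections of routes:

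- $\mathcal A$ contains the routes $X_t\to X_{t+1}$ for $0\le t<2\ell$.
- $\mathcal B$ is $\mathcal A$ without the route $X_J\to X_{J+1}$.
- $\mathcal C$ is $\mathcal B$ with the route $X_{2\ell}\to X_{J+1}$ added.

A collection defines a flow by summing unit flows along its routes and truncating to $[-H,H]$. Call it *light* if no block lies on more than $H$ routes. Then no truncation occurs.

A route with independent uniform endpoints meets a given block with probability at most $rn^{1-r}$. The odd-numbered routes are independent, as are the even-numbered ones. A Chernoff bound and a union bound show that, with probability at least $0.99$, no block lies on more than $H-1$ routes of $\mathcal A$. In that case $\mathcal A$ and $\mathcal C$ are both light.

Suppose the algorithm uses fewer simulations than a small constant times the stated bound.

If $\mathcal A$ is light, its only unbalanced block is $X_{2\ell}$. A request involves at most $k$ blocks, so deleting route $J$ affects it with probability at most $kH/\ell$. By the claim in A.6, the deletion changes the output law by at most $0.1$ on average. So on $\mathcal B$, the output is within $n/20$ of the first coordinate of $X_{2\ell}$ with probability at least $0.99\cdot0.8>0.79$.

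The collection $\mathcal C$ consists of a path to $X_J$ and a cycle of at least $\ell$ routes. If it is light, its only unbalanced block is $X_J$. Delete a uniformly random route of the cycle. Rotating $X_{J+1},\dots,X_{2\ell}$ preserves their law, so the resulting collection and $X_J$ are jointly distributed as $(\mathcal B,X_J)$. The same argument shows that on $\mathcal B$, the output is within $n/20$ of the first coordinate of $X_J$ with probability at least $0.79$.

The first coordinates of $X_J$ and $X_{2\ell}$ are therefore within $n/10$ with probability at least $0.58$. But they are independent and uniform, so this probability is at most $1/5+1/n$. This is a contradiction. □

### A.8 Proof of Lemma 8

**Refining the flow.** Each block contains $H^r$ unit cubes. Add one unit of inflow through the entry face. By a fixed rule, split a flow of $t$ between two blocks into unit flows through $|t|$ of their common unit faces.

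**Claim:** In a balanced block, these boundary flows extend to an integer flow between unit cubes that is bounded by $4r+2$ and conserved at every cube.

Spread each boundary unit evenly along the line of $H$ cubes behind its face. For an entry face perpendicular to the short direction, use a long line through the corner cube. Each line is used by at most two units, so this puts at most 2 on any face. It leaves surpluses of absolute value at most $2r/H$, with total zero.

Now equalize surpluses along each long axis in turn. Averaging preserves the bound on surpluses. Each face is used in one round and carries at most $4r$ more. At the end all surpluses vanish. Integrality of network flows gives the claim.

In unbalanced blocks, set the internal flow to zero.

**Building the field.** For each axis and each integer $t$ with $|t|\le4r+2$, fix a Lipschitz map from a unit face to the sphere that equals $\mathbf e$ on its boundary and has degree $t$. Use the constant map for $t=0$. Place these maps on the unit faces according to their flows, and place $g$ on the entry face. Choose the overall sign convention so that $g$ represents a unit inflow.

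The degree on the boundary of a unit cube is then, up to sign, its net outflow. By Hopf's theorem [17], maps between spheres of equal dimension are homotopic exactly when their degrees agree. So where flow is conserved, the boundary map extends over the cube with values in the sphere. Approximating and normalizing makes the extension Lipschitz with the same boundary values. In other cubes, take any Lipschitz extension into the unit ball.

There are finitely many boundary patterns. Fixing one extension for each gives a uniform Lipschitz constant. All choices are local to a block. □

### A.9 Proof of Theorem 9

Let $n=\lfloor c\sqrt m/\log m\rfloor$ for a small constant $c$, and take $H$ from Lemma 7. Apply Lemma 8 with $p=r$, choosing $g$ so that $v$ has the same degree on $\partial Q$ as the inward radial field. Rescale $Q$ to $[-1,1]^r$.

**Extending the field.** On $\partial Q$, the field is constant except on the small entry face. For $t\in[0,1]$, dilate that face about its corner at constant speed until it fills a facet. The resulting map does not depend on $n$. For $t\in[1,2]$, follow a fixed Lipschitz homotopy from this map to $z\mapsto-z/|z|$.

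For $z\in\partial Q$, let $v((1+t)z)$ be the value at time $t$. Outside $3Q$, let $v(z)=-z/|z|$. The extended field is $O(nH)$-Lipschitz and has unit length outside unbalanced blocks.

**The games.** Let $X$ be the convex hull of $\psi(A)$. Choose $x^\circ$ and $\rho>0$ such that $Lx^\circ=\alpha$ and the ball of radius $3\rho$ about $x^\circ$ lies in $X$.

In case (a), put $K=\mathbb R^d$ and $\chi=0$. In case (b), put $K=\ker L$ and $\chi=1$. Identify $K$ isometrically with $\mathbb R^r$. For prediction, take its first axis along the first row of $L$.

Set $\lambda=\rho/(6\sqrt r)$ and $z(x)=\Pi_K(x-x^\circ)/\lambda$. With $e_1$ the first coordinate vector of $\mathbb R^q$, define
$$P(x,\theta)=\Delta\,v(z(x))+L^\top\big(\chi\Delta\,z_1(x)\,e_1-\theta\big),$$
$$f(a,S,\theta)=\tfrac12+c_0\,P(S/m,\theta)\cdot\psi(a).$$
The constant $c_0$ keeps payoffs in $[1/4,3/4]$ whenever $\Delta\le1$. Take $\Delta=2\epsilon/(c_0c_1)$, with $c_1$ a small constant.

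Against any profile, $a$ earns $\frac12-c_0\theta\cdot\phi(a)+O(\Delta)$. Since $\alpha$ is interior, for every $\theta\in\partial\Theta$ some strategy makes $\theta\cdot(\phi(a)-\alpha)$ less than a fixed negative constant. So the instruments are effective for small $\epsilon$.

**Their equilibria.** Let $s$ be any $\epsilon$-equilibrium of $\Gamma_\theta$, and put $\bar x=\frac1m\sum_iE\psi(a_i)$. For each player, the opponents' sum satisfies $E|S/m-\bar x|=O(m^{-1/2})$. So the expectation of $P(S/m,\theta)$ is within $O(\Delta nH/\sqrt m)$ of $P(\bar x,\theta)$.

Average the players' gains from deviating to a mixture with mean $x'\in X$. For $c$ small relative to $c_1$, we obtain
$$P(\bar x,\theta)\cdot(x'-\bar x)\le c_1\Delta\qquad\text{for all }x'\in X.\tag{2}$$

Assume $\theta=0$ in case (a), and $|L\bar x-\alpha|\le\epsilon$ in case (b). Write $\bar x=x^\circ+\lambda z+y$ with $y\perp K$, so that $|y|\le\rho$ for small $\epsilon$. Taking $x'=x^\circ+y+\rho v(z)$ in (2) gives
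$$\rho|v(z)|^2-\lambda z\cdot v(z)\le c_1.$$
Everywhere, $\lambda z\cdot v(z)\le\rho/2$. So for $c_1<\rho/2$ we have $|v(z)|<1$, and $z$ lies in an unbalanced block.

In case (a), a solution determines $z$. A prediction with small enough tolerance determines $z_1$ within $1/20$.

In case (b), the ball of radius $\rho$ about $\bar x$ lies in $X$. So (2) gives $|P(\bar x,\theta)|\le c_1\Delta/\rho$. Projecting on $K^\perp$ yields $|\theta_1/\Delta-z_1|=O(c_1)\le1/20$. Thus the setting alone determines $z_1$ to this accuracy.

In each case Lemma 7 applies, with payoff variation $O(\epsilon)$. Finally, $n^{r-1}/H=\Omega(m^{(r-1)/2}/\log^rm)$. □

### A.10 Proof of Theorem 11

The upper bound follows from Theorem 4 and (1). For the lower bound, it suffices to take $\delta<1/10$ and obtain the exponent $1/2-O(\delta)$, with an absolute constant in this $O(\delta)$. Put
$$r=\lceil1/\delta\rceil,\qquad b=\lfloor(1-\delta)k/r\rfloor,\qquad N=\lfloor c\sqrt{m/k}\rfloor,\qquad M=\lfloor N^{(1-3\delta)b}\rfloor.$$
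Here $c>0$ is small. We then choose $C$ so that $b$ and $N$ are large.

We fold each of $r$ long coordinates into $b$ strategy counts. For $x\in\mathbb R^b$, let $\langle x\rangle$ be $Nx$ with its entries truncated to $[-1,1]$, and let $\rho(x)=\|\langle x\rangle\|_1/b$. Then $\rho$ satisfies the triangle inequality.

**Claim 1:** There is a curve $\gamma:[-3,M+3]\to[1/4,3/4]^b$ with $O(1)$-Lipschitz coordinates, constant on $[-1/4,1/4]$, such that $\rho(\gamma(t)-\gamma(t'))\ge\delta$ whenever $t-t'$ is a nonzero integer.

Choose $\omega\in[0,1]^b$ uniformly. At integers put $\gamma(j)=\frac14+\frac12\{j\omega\}$, using coordinatewise fractional parts. Keep $\gamma$ constant within $1/4$ of each integer, and interpolate linearly elsewhere.

Suppose $t-t'=J$ is a positive integer, and let $\lambda$ be the common interpolation weight. Modulo 1, coordinate $a$ of $2(\gamma(t)-\gamma(t'))$ is $J\omega_a$ plus one of $0,\lambda,-\lambda$. Let $\lambda'$ be the multiple of $1/N$ nearest to $\lambda$. If $|\gamma_a(t)-\gamma_a(t')|<1/N$, then $J\omega_a$ is within $3/N$ of $\{0,\pm\lambda'\}$ modulo 1.

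For fixed $J$ and $\lambda'$, these last events are independent over $a$, each with probability at most $18/N$. So the claim fails with probability at most
$$(M+6)(N+1)\,2^b(18/N)^{(1-\delta)b}<1.$$

**The field before folding.** Let $n=\lfloor M^{1-\delta}\rfloor$, with $H$ from Lemma 7, so that $nH\le M$. Apply Lemma 8 with $p=r+1$, in coordinates $(h,t)\in\mathbb R\times\mathbb R^r$. Scale and translate so that the unit cubes have side $1/4$, the slab occupies $1/4\le h\le1/2$, and the entry face is $\{1/2\}\times[-1/8,1/8]^r$.

Take $\mathbf e=(1,0)$, and let $g(t)$ be the normalization of
$$\big(16\|t\|_\infty-1,\ -(1-8\|t\|_\infty)\,t\big).$$
This has degree $\pm1$, since $-\mathbf e$ has the single preimage $0$ and $g$ is a homeomorphism near it. Extend $v$ by $g(t)$ on the *column* above the entry face, and by $\mathbf e$ elsewhere. It remains $O(1)$-Lipschitz.

**The folded field.** Let $\pi$ be a closed curve of length 1 in $[1/4,3/4]^2$, made of two horizontal segments of length $1/4$ and two semicircles. Parametrize it periodically by arc length, starting at the middle of a segment. Let $\nu$ be its unit normal.

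Consider points $x=(h,w_1,x_1,\dots,w_r,x_r)$ of a unit cube, with $w_j\in[0,1]^2$ and $x_j\in[0,1]^b$. Use the norm
$$\|x\|=|h|+\sum_j\big(\|w_j\|_1+\|x_j\|_1/b\big).$$

Say that $x$ is *attached* to $t\in[-2,M+2]^r$ if $w_j=\pi(t_j)+\xi_j\nu(t_j)$ for all $j$, and
$$R:=\frac3\delta\sum_j\big(|\xi_j|+\rho(x_j-\gamma(t_j))\big)\le1.$$
Such a $t$ is unique. Indeed, $w_j$ determines $t_j$ modulo 1, and Claim 1 determines the integer part.

For attached $x$, put
$$\mu=(1-2R)_+,\qquad(u_0,\dots,u_r)=\mu\,v(h,t)+(1-\mu)\mathbf e,$$
$$\chi=\min(1,2-2R)\,\big(1-\operatorname{dist}_\infty(t,[-1,M+1]^r)\big).$$
Define two fields by their components:

| | $h$ | $w_j$ | $x_j$ |
|---|---|---|---|
| $D^0$ | $u_0$ | $u_j\pi'(t_j)-\chi\xi_j\nu(t_j)$ | $-\chi\langle x_j-\gamma(t_j)\rangle$ |
| $D^1$ | $u_0$ | $\pi(0)-w_j$ | $-\langle x_j-\gamma(0)\rangle$ |

For unattached $x$, use $u_0=1$ and let the other components of $D^0$ vanish. The two definitions agree where attachment ends. On the attached set, $t$ and $\xi$ are locally $O(1)$-Lipschitz functions of $w$. So both fields are $O(N)$-Lipschitz.

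Let $\lambda$ be $4h-2$ truncated to $[0,1]$, and put $D=(1-\lambda)D^0+\lambda D^1$. Let $F(x)$ be $x+D(x)/10$, truncated to the unit cube. Because $\pi$ and $\gamma$ stay away from the boundary, truncation affects only upward motion at $h>0.9$.

**Claim 2:** $\|F(x)-x\|=\Omega(1)$, unless $x$ is attached to $t$ and $(h,t)$ lies in an unbalanced block.

Consider $D^0$ outside this exceptional set. If $x$ is unattached, or $R\ge1/2$, or $t\notin[-1,M+1]^r$, then $u_0=1$. Otherwise $\chi=1$. If $R\ge1/8$, the terms multiplied by $\chi$ give norm at least $\delta/24$, since $\nu\perp\pi'$. If $R\le1/8$, then $|(u_0,\dots,u_r)|\ge1/2$. So $\|D^0\|=\Omega(1)$, which settles $h\le1/2$.

Now consider $D^1$ for $h\ge1/2$. If its $w_j$ and $x_j$ components are all small in norm, then $x$ is attached to a $t$ near $0$, with $R$ small. In that case $u_0\le-1/2$. So $\|D^1\|=\Omega(1)$, even when upward motion is discarded. This settles $h\ge3/4$.

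For $1/2\le h\le3/4$, we have $u_0=1$ unless $x$ is attached to a point of the column. In the column, $\pi$ is horizontal and $\gamma$ is constant. There every coordinate of $D^0$ weakly agrees in sign with that of $D^1$, so their combination also has norm $\Omega(1)$. This proves the claim.

**The game.** Give each coordinate of each $x_j$ one strategy. Give each of the other $2r+1$ coordinates a group of $\lfloor(\delta k-1)/(2r+1)\rfloor$ strategies. At least one strategy remains. The remaining strategies are *idle* and pay $1/2$. Sums below run over non-idle strategies.

For opponents' counts $\mathbf n$, put $y_a=\min(k\mathbf n_a/m,2)$. Let $x(y)$ have as each coordinate the average of $\min(y_a,1)$ over that coordinate's strategies. Write $F_a$ for the coordinate of $F$ belonging to $a$. Strategy $a$ pays
$$\tfrac12+\tfrac18Z_a(y),\qquad Z_a(y)=F_a(x(y))-y_a\in[-2,1].$$
The map $Z$ is $O(N)$-Lipschitz in $\ell_1$, and each payoff depends on at most one block.

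Let $s$ be any $\epsilon$-equilibrium, with average mixture $\bar\sigma$. Put
$$Y_a=k\bar\sigma_a,\qquad\bar y_a=\min(Y_a,2),\qquad\bar x=x(\bar y),\qquad\bar Z=Z(\bar y).$$
Let $\tilde Z=EZ(y)$, where $y$ is computed from the counts of all $m$ players. Since $\operatorname{Var}\mathbf n_a\le m\bar\sigma_a$,
$$\frac1k\|\tilde Z-\bar Z\|_1\le O(N)\sum_a\sqrt{\bar\sigma_a/m}=O\big(N\sqrt{k/m}\big)=O(c).$$
Removing one player changes each $Z_a$ by $O(Nk/m)=O(c)$.

Consider the deviation that plays $a$ with probability $F_a(\bar x)/k$ and is otherwise idle. Averaging its gain over the players gives
$$\frac1k\sum_a\big(F_a(\bar x)-Y_a\big)\tilde Z_a\le8\epsilon+O(c).$$

If $Y_a>2$, Chebyshev's inequality gives $\Pr(y_a<3/2)\le8k/m$. Then $Ey_a\ge1$ and $\tilde Z_a\le0$. So replacing $Y_a$ by $\bar y_a$ cannot increase the left side, and
$$\frac1k\sum_a\bar Z_a^2\le8\epsilon+O(c).$$

Since $|F_a(\bar x)-\min(\bar y_a,1)|\le|\bar Z_a|$, averaging within groups gives $\|F(\bar x)-\bar x\|=O(\sqrt{\epsilon+c})$. Choose $\epsilon$ and $c$ small, depending only on $\delta$. By Claim 2, the profile $s$ then reveals a point of an unbalanced block.

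Lemma 7 now gives a lower bound of $\Omega(n^{r-1}/(kH))$ noiseless simulations. For large $C$, its logarithm is at least $(1-O(\delta))k\log N$, while (1) gives $\log T\le(2+\delta)k\log N$. The bound is therefore at least $T^{1/2-O(\delta)}$. □
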